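# On inner independence systems for random values

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vries, Raach, and Vohra (2025) showed by examples that the greedy algorithm can improve when it is run on an *inner independence system*, a downward closed subfamily of the feasible sets. We determine the worst case of this method over all constraints when the designer knows the value distributions. For every independence system on $n$ elements with independent nonnegative values, there is an inner independence system on which greedy earns a $(1-o(1))\ln\ln n/\ln n$ fraction of the expected optimum, for any tie-breaking order fixed in advance. This is best possible, including the leading constant. For inner matroids the corresponding fraction is $n^{-1/2+o(1)}$.

For independent 0/1 values we prove more. The same guarantee holds when ties are broken by an adversary who sees all values. Against this adversary, the best inner independence system is, on every instance, within a factor $O(\log\log n)$ of the best online algorithm facing an adaptive arrival order, and this factor is tight. We give applications to clock auctions and posted prices. Our constructions take exponential time in general.

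**KEYWORDS**

clock auctions, greedy algorithm, independence systems, inner approximation, prophet inequalities

## 1 | INTRODUCTION

The worst-case performance of the greedy algorithm on an independence system equals its rank-quotient (Jenkyns, 1976; Korte & Hausmann, 1978). A designer who is committed to greedy, as in a descending clock auction, can still choose to declare some feasible sets infeasible. Milgrom (2017) and de Vries and Vohra (2020) restrict the feasible sets to an inner matroid. De Vries et al. (2025) allow any inner independence system. They compute the guarantee of a *given* inner system and exhibit instances where it beats both plain greedy and every inner matroid.

This leaves open whether a good inner system always exists. Without prior information it does not: for the stable sets of a star on $n$ vertices, none guarantees more than $1/(n-1)$. These papers therefore let the designer name a family of likely optima. We let the designer name a distribution for each value instead, and we show that a logarithmic loss is then achievable for *every* constraint. For independent values and a fixed tie-breaking order, the worst-case ratios of the expected optimum to the expected greedy value are as follows.

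| Greedy is run on | Worst-case ratio |
|---|---|
| the given system | $\Theta(n)$ |
| the best inner matroid | between $\Omega(\sqrt{n/\ln n})$ and $3\sqrt n$ |
| the best inner independence system | $(1+o(1))\ln n/\ln\ln n$ |

The closest results concern online selection under downward closed constraints. Babaioff et al. (2007) gave a lower bound of order $\log n/\log\log n$. Rubinstein (2016) obtained the ratio $O(\log n)$ for 0/1 values, and Rubinstein and Singla (2026) obtained it for general values in random order. Zhang (2026) proved $O(\log n/\log\log n)$ for 0/1 values, and for general values when the algorithm chooses the order. He also showed that $\Theta(\log^2 n/\log\log n)$ is the right ratio for general values in adversarial order.

The algorithms in these papers adapt to the elements still to come or to a sample. They do not provide a fixed subfamily, and their analyses do not cover orders that depend on unseen values. Fixed subfamilies underlie the greedy contention resolution schemes of Feldman et al. (2016), which use the structure of matroids, matchings, or knapsacks. We show that fixed subfamilies attain the optimal worst-case rates under arbitrary constraints. For 0/1 values we also compare them with adaptive algorithms instance by instance.

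Our method is to remove unpromising sets one after another until nothing is left. Either some intermediate system is good for greedy, or the record of the removals proves that the optimum is small. The removal procedure is modeled on the smallest-last ordering of Matula and Beck (1983). Its record plays the role of the containers of Kleitman and Winston (1982), Balogh et al. (2015), and Saxton and Thomason (2015). We also use ideas from the online literature: a union bound over small sets (Rubinstein, 2016), the benefit of treating high values first (Rubinstein & Singla, 2026), and an exponential moment with base near $\ln n$, which also appears in Zhang (2026).

### 1.1 | A motivating example

The following instance is that of Babaioff et al. (2007), with adjusted parameters.

**Example 1.** Split $n$ elements into blocks of size $k$ and possibly one smaller block. A set is feasible if it lies within one block. Each value is $1$ with probability $p$ and $0$ otherwise, independently.

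If $kp$ is much larger than $\ln n$, all full blocks have nearly the same value, and it does not matter which one greedy enters. If $kp$ is small, the optimum comes from a lucky block. There are at most $n$ blocks, which limits how lucky the best one can be.

For $p=1/\ln n$ and $k=\lfloor\ln n/\ln\ln n\rfloor-2$, the expected optimum is $(1-o(1))\ln n/\ln\ln n$. Greedy earns at most $1+o(1)$ on every inner independence system (see Appendix A.2).

In this example, one element of a feasible set determines a block that contains the rest. Our proofs find a similar description in every independence system, with a small subset in place of the single element.

### 1.2 | Outline of the paper

Section 2 constructs the inner independence system and proves its guarantee. Section 3 treats inner matroids, Section 4 adversarial ties, and Section 5 online algorithms. Sections 6 and 7 cover packing instances and applications, and Section 8 concludes. The appendix contains the remaining proofs and calculations.

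## 2 | GREEDY ALGORITHM AND INNER APPROXIMATION UNDER A PRIOR

> **Definition.** An **independence system** $(E,\mathcal I)$ is a nonempty, downward closed family $\mathcal I$ of subsets of a finite set $E$. An **inner independence system** is an independence system $\mathcal J\subseteq\mathcal I$. A **basis of** $S\subseteq E$ in $\mathcal J$ is a maximal member of $\mathcal J$ within $S$, and a basis of $E$ is called a basis of $\mathcal J$. The largest and smallest sizes of a basis of $S$ are the **rank** $r_{\mathcal J}(S)$ and the **lower rank** $l_{\mathcal J}(S)$.

Throughout, $n=|E|\ge3$ and $\mathcal I$ contains all singletons. Hence the rank-one uniform matroid $U_n^1$ is an inner system. Values $v_i\ge0$ are random with finite means, and $V^*(\mathcal I,v)=\max_{X\in\mathcal I}v(X)$, where $v(X)=\sum_{i\in X}v_i$. With $S_t=\{i:v_i>t\}$,

$$v(X)=\int_0^\infty|X\cap S_t|\,dt. \tag{1}$$

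Greedy scans $E$ by nonincreasing value and accepts an element whenever the accepted set stays in $\mathcal J$. Let $V^\sigma(\mathcal J,v)$ be its value when ties are broken by a linear order $\sigma$. As in de Vries et al. (2025), $V^{greedy}(\mathcal J,v)=\min_\sigma V^\sigma(\mathcal J,v)$ is the value under the worst tie-breaking. For independent atomless values the two agree almost surely.

The main theorem tolerates some correlation and some error in the designer's information.

> **Definition.** A **forecast** gives each $i\in E$ a nonincreasing integrable function $t\mapsto p_t(i)\in[0,1]$. Write $p_t(A)=\sum_{i\in A}p_t(i)$. For $\kappa\ge1$, the distribution of $v$ is **$\kappa$-consistent** with the forecast if, for all $i$ and $t\ge0$, almost surely
> $$p_t(i)\le\Pr[v_i>t\mid (v_j)_{j\ne i}]\le\kappa\,p_t(i).$$

For independent values we take $p_t(i)=\Pr[v_i>t]$ and $\kappa=1$. In that case $\Pr[S_t=\emptyset]\le e^{-p_t(E)}$, so

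$$\min\{1,p_t(E)\}\le2\Pr[S_t\ne\emptyset]. \tag{2}$$

**Theorem 2.** *Let an independence system $(E,\mathcal I)$, a forecast, and numbers $\kappa\ge1$ and $z\ge e$ be given. There is an inner independence system $\mathcal J$ such that, for every $\kappa$-consistent distribution and every fixed order $\sigma$,*

$$\mathbb E\,V^*(\mathcal I,v)\le\big(\ln n+(\kappa+2)z\big)\Big(\frac1{\ln z}+\frac1z\Big)\,\mathbb E\,V^\sigma(\mathcal J,v).$$

*If $\kappa=(\ln n)^{o(1)}$, and in particular for independent values, the choice $z=\ln n/(\kappa\ln\ln n)$ gives the factor $(1+o(1))\ln n/\ln\ln n$.*

By Example 1, the last factor is best possible. To construct $\mathcal J$, we rate a feasible set by the sizes of its subsets and by the likely values of the elements that can extend them.

> **Definition.** For $B\in\mathcal J$ let $N_{\mathcal J}(B)=\{i\in E\setminus B:B\cup\{i\}\in\mathcal J\}$. Given $\beta>0$, the **promise** of $X\in\mathcal J$ is
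> $$\phi_{\mathcal J}(X)=\int_0^\infty\min_{B\subseteq X}\big(|B|+\beta\,p_t(N_{\mathcal J}(B))\big)\,dt.$$
> Let $\Phi(\mathcal J)$ be the least promise of a basis of $\mathcal J$.

The promise is finite, as the choice $B=\emptyset$ shows. Greedy earns almost $\Phi(\mathcal J)$ when $\beta$ is small.

**Lemma 3.** *For every inner independence system $\mathcal J$, every $\kappa$-consistent distribution, and every fixed $\sigma$, we have $\Phi(\mathcal J)\le(1+\beta)\,\mathbb E\,V^\sigma(\mathcal J,v)$.*

*Proof.* Let $Y$ be the greedy solution. Then $Y_t=Y\cap S_t$ is a basis of $S_t$. Fix $t$ and $i$. Let $H$ be the greedy solution on $S_t\setminus\{i\}$, and let $A$ be the event that $H\cup\{i\}\in\mathcal J$. This event depends only on $(v_j)_{j\ne i}$.

If $i\in N_{\mathcal J}(Y_t)$, then $i\notin S_t$, so $H=Y_t$ and $A$ occurs. If $A$ occurs and $v_i>t$, then greedy holds a subset of $H$ when it reaches $i$, so it accepts $i$. Therefore

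$$p_t(i)\Pr[i\in N_{\mathcal J}(Y_t)]\le p_t(i)\Pr[A]\le\Pr[A,\ v_i>t]\le\Pr[i\in Y_t].$$

Summing over $i$ gives $\mathbb E\,p_t(N_{\mathcal J}(Y_t))\le\mathbb E|Y_t|$. Now use $\Phi(\mathcal J)\le\phi_{\mathcal J}(Y)$, take $B=Y_t$ in the definition of the promise, and apply (1). ∎

**Algorithm 1.** Pruning by promise

> **Input:** $(E,\mathcal I)$, a forecast, and $\beta>0$
>
> Set $\mathcal J_0=\mathcal I$
>
> **for** $k=0,\dots,|\mathcal I|-1$ **do**
>
> &emsp;choose a basis $X_k$ of $\mathcal J_k$ that minimizes $\phi_{\mathcal J_k}$
>
> &emsp;set $\mathcal J_{k+1}=\mathcal J_k\setminus\{X_k\}$
>
> **Output:** a system $\mathcal J_k$, $k<|\mathcal I|$, with the largest $\Phi(\mathcal J_k)$

Only bases are removed, so each nonempty $\mathcal J_k$ is an inner independence system. Let $\Phi^*$ be the value of $\Phi$ at the output.

**Lemma 4.** *Every inner independence system $\mathcal J$ satisfies $\Phi(\mathcal J)\le\Phi^*$.*

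*Proof.* Take the first $k$ with $X_k\in\mathcal J$. Then $\mathcal J\subseteq\mathcal J_k$, so $X_k$ is a basis of $\mathcal J$, and $N_{\mathcal J}(B)\subseteq N_{\mathcal J_k}(B)$ for all $B\in\mathcal J$. Hence $\Phi(\mathcal J)\le\phi_{\mathcal J}(X_k)\le\phi_{\mathcal J_k}(X_k)\le\Phi^*$. ∎

Every feasible set has promise at most $\Phi^*$ at the moment of its removal. We turn this into a bound on the optimum.

**Lemma 5.** *Let $z\ge e$, $a=\ln n+2z$, and $\beta=\kappa z/a$. For every $\kappa$-consistent distribution,*

$$\mathbb E\,V^*(\mathcal I,v)\le a\Big(\frac1{\ln z}+\frac1z\Big)\Phi^*.$$

*Proof.* Write $N_k=N_{\mathcal J_k}$. Let $Z_t$ be the maximum of $0$ and the numbers

$$|N_k(B)\cap S_t|\ln z-\kappa z\,p_t(N_k(B))-|B|\ln n, \tag{3}$$

taken over all $k$ and all $B\in\mathcal J_k$.

There may be exponentially many indices $k$. For fixed $B$, however, the sets $N_k(B)$ form a chain that does not depend on $v$. Order $E$ so that each of them is an initial segment, and let $E_j$ consist of the first $j$ elements. By $\kappa$-consistency and $1+x\le e^x$,

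$$M_j=z^{|E_j\cap S_t|}\,e^{-\kappa z\,p_t(E_j)}$$

is a nonnegative supermartingale with $M_0=1$. The maximal inequality for such processes (Ville, 1939) gives $\Pr[\max_jM_j\ge c]\le1/c$. Thus, for this $B$ and any $u>0$, the number (3) reaches $u$ for some $k$ with probability at most $n^{-|B|}e^{-u}$.

Since $\sum_{B\subseteq E}n^{-|B|}=(1+1/n)^n\le e$, we obtain $\Pr[Z_t\ge u]\le e^{1-u}$ and hence $\mathbb EZ_t\le2$. Also $Z_t\le|S_t|\ln z$, so $\mathbb EZ_t\le\kappa\,p_t(E)\ln z$. Because $a\ln z\ge2z$, the two bounds give

$$\mathbb EZ_t\le\frac{a\ln z}{z}\min\{1,\beta\,p_t(E)\}.$$

The integral of this minimum is $\Phi(U_n^1)$. By Lemma 4,

$$\int_0^\infty\mathbb EZ_t\,dt\le\frac{a\ln z}{z}\,\Phi^*. \tag{4}$$

Now let $X\in\mathcal I$, say $X=X_k$. For every $B\subseteq X$, downward closure gives $X\setminus B\subseteq N_k(B)$. Therefore

$$\begin{aligned}|X\cap S_t|\ln z&\le|B|(\ln z+\ln n)+\kappa z\,p_t(N_k(B))+Z_t\\&\le a\big(|B|+\beta\,p_t(N_k(B))\big)+Z_t.\end{aligned}$$

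Minimizing over $B$ and integrating gives $v(X)\ln z\le a\Phi^*+\int_0^\infty Z_t\,dt$. This holds for all $X\in\mathcal I$ simultaneously, so (4) proves the lemma. ∎

*Proof of Theorem 2.* Run Algorithm 1 with the $\beta$ of Lemma 5. Combine Lemmas 3 and 5, and note that $(1+\beta)a=\ln n+(\kappa+2)z$. ∎

**Remark 6.** Suppose that the values lie in $[0,1]$ and that $\mathbb E\,V^*\ge\gamma n$ for a known $\gamma\in(0,1]$. Then $\ln n$ in Theorem 2 can be replaced by $\ln(2/\gamma)$ at the cost of a factor $2$, so the loss no longer depends on $n$. To see this, make that replacement in $a$ and in (3), and subtract a further $\gamma n/2$ in (3). The tail bound persists because $(1+\gamma/2)^n\le e^{\gamma n/2}$. Integration over $t\in[0,1]$ adds at most $\gamma n/2\le\mathbb E\,V^*/2$ to the bound of Lemma 5.

## 3 | COMPARISON TO INNER MATROIDS

Greedy is exact on a matroid, so an inner matroid $\mathcal M$ earns $V^*(\mathcal M,v)$. Nevertheless, insisting on a matroid can cost a polynomial factor.

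**Theorem 7.** *For independent values, some inner matroid $\mathcal M$ satisfies $\mathbb E\,V^*(\mathcal I,v)\le3\sqrt n\;\mathbb E\,V^*(\mathcal M,v)$.*

The proof is in Appendix A.1. The next example shows that this bound is tight up to a factor $O(\sqrt{\ln n})$.

**Example 8.** For large $m$ there is a graph $H$ with $m$ vertices and at most $m\sqrt{m\ln m}$ edges in which any two disjoint sets of $\lceil3\sqrt{m\ln m}\rceil$ vertices are joined by an edge. Give each vertex, independently, value $1$ with probability $p=1/(2\sqrt{m\ln m})$ and value $0$ otherwise. Add a vertex of value $2$ adjacent to all others, and let $\mathcal I$ consist of the stable sets.

Plain greedy earns $2$, and every inner matroid earns at most $8$ in expectation. Greedy on the stable sets of $H$ earns at least $mp/2=\frac14\sqrt{m/\ln m}$, while the expected optimum is at most $mp+2$. Appendix A.2 verifies these claims.

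## 4 | INNER APPROXIMATION UNDER ADVERSARIAL TIES

Let $S$ contain each $i\in E$ independently with probability $p_i$, and write $p(A)=\sum_{i\in A}p_i$ and $p^B=\prod_{i\in B}p_i$. For the 0/1 values $\mathbf 1_S$, the optimum is $r_{\mathcal I}(S)$ and the worst greedy value is $l_{\mathcal J}(S)$. Put

$$\ell^*=\max_{\mathcal J}\ \mathbb E\,l_{\mathcal J}(S),$$

where $\mathcal J$ ranges over the inner independence systems. The quotient $\ell^*/\mathbb E\,r_{\mathcal I}(S)$ is the distributional counterpart of the best generalized rank-quotient of de Vries et al. (2025).

**Theorem 9.** *For every independence system and all probabilities $p_i$,*

$$\mathbb E\,r_{\mathcal I}(S)\le(1+o(1))\frac{\ln n}{\ln\ln n}\,\ell^*,$$

*where $o(1)$ depends only on $n$.*

Example 1 again shows tightness. Lemma 3 does not apply here, because the adversary can search all bases of $S$ for a small one. We therefore prune twice. The first pruning confines each feasible set to a region in which the adversary has few choices, and the second takes place inside that region.

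Fix $K\ge1$. Let $s\ge0$ be the largest integer such that some inner independence system satisfies $\Pr[l_{\mathcal J}(S)\ge s]\ge1-e^{-K}$. Then

$$(1-e^{-K})\,s\le\ell^*. \tag{5}$$

**Lemma 10.** *(a) If $s=0$, then $p(E)\le2K\ell^*$.*

*(b) Let $s\ge1$, $x\ge1$, and $A\subseteq E$ with $p(A)\le sx$. There are a family $\mathcal F$ of subsets of $A$, each of size at most $s$, and sets $C(B)\subseteq A\setminus B$ for $B\in\mathcal F$, such that*

$$\sum_{B\in\mathcal F}p^B\le(ex)^s,\qquad p(C(B))\le s\,(\ln(ex)+K),$$

*and every $X\in\mathcal I$ with $X\subseteq A$ satisfies $B\subseteq X\subseteq B\cup C(B)$ for some $B\in\mathcal F$.*

*Proof.* (a) The maximality of $s$, applied to $U_n^1$, gives $e^{-K}<\Pr[S=\emptyset]\le e^{-p(E)}$. Thus $p(E)\le K\min\{1,p(E)\}\le2K\ell^*$ by (2).

(b) First,

$$\sum_{B\subseteq A,\ |B|\le s}p^B\le\sum_{j\le s}\frac{(sx)^j}{j!}\le(ex)^s.$$

Let $\mathcal J$ be any inner independence system whose members lie in $A$. A set $B\in\mathcal J$ is a basis of $S$ exactly when $B\subseteq S$ and $N_{\mathcal J}(B)\cap S=\emptyset$. By the maximality of $s$,

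$$e^{-K}<\Pr[l_{\mathcal J}(S)\le s]\le\sum_{B\in\mathcal J,\ |B|\le s}p^B\,e^{-p(N_{\mathcal J}(B))}.$$

Hence some $B\in\mathcal J$ with $|B|\le s$ has $p(N_{\mathcal J}(B))\le s\ln(ex)+K$.

Start with $\mathcal J=\{X\in\mathcal I:X\subseteq A\}$. Choose such a $B$, add it to $\mathcal F$, set $C(B)=N_{\mathcal J}(B)$, and delete $B$ and all its supersets from $\mathcal J$. Repeat until nothing remains. A set $X$ deleted together with $B$ satisfies $B\subseteq X\subseteq B\cup C(B)$. ∎

*Proof of Theorem 9.* Let $n$ be large and $K=\ln\ln n$. If $s=0$, apply Lemma 10(a) and $\mathbb E\,r_{\mathcal I}(S)\le p(E)$. Otherwise put $x_1=\ln(en)+K$ and $x_2=\ln(ex_1)+K$.

Apply Lemma 10(b) to $E$ with $x=n$, obtaining $\mathcal F$ and the sets $C(B)$. Apply it again to each $C(B)$ with $x=x_1$, obtaining families $\mathcal F_B$ and sets $C(B,B')$ with $p(C(B,B'))\le sx_2$.

Every feasible $X\subseteq S$ now satisfies $B\cup B'\subseteq X\subseteq B\cup B'\cup C(B,B')$ for some $B\in\mathcal F$ and $B'\in\mathcal F_B$. For $z>1$ it follows that

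$$z^{r_{\mathcal I}(S)}\le z^{2s}\sum_{B\in\mathcal F}\ \sum_{B'\in\mathcal F_B}\mathbf 1[B\cup B'\subseteq S]\;z^{|C(B,B')\cap S|}.$$

The sets $B$, $B'$, and $C(B,B')$ are disjoint. By independence, the right side has expectation at most $z^{2s}(en)^s(ex_1)^se^{zsx_2}$. Jensen's inequality gives

$$\mathbb E\,r_{\mathcal I}(S)\le s\Big(2+\frac{2+\ln n+\ln x_1+zx_2}{\ln z}\Big).$$

Here $x_1=O(\ln n)$ and $x_2=O(\ln\ln n)$. Take $z=\ln n/(\ln\ln n)^2$ and use (5). ∎

For general values with adversarial ties we obtain a bound that is weaker by a factor of order $\ln\ln n$. Its proof is in Appendix A.1.

**Theorem 11.** *For independent values, some inner independence system $\mathcal J$ satisfies $\mathbb E\,V^*(\mathcal I,v)\le(6\ln n+23)\,\mathbb E\,V^{greedy}(\mathcal J,v)$.*

## 5 | COMPARISON TO ONLINE ALGORITHMS

On many instances the loss in Theorem 9 can be avoided, so it is natural to ask how much a fixed subfamily gives up on a particular instance.

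Keep the independent 0/1 values of Section 4. An adversary presents the elements one at a time. The adversary knows the history, but does not know which of the remaining elements lie in $S$. When a presented element lies in $S$, the algorithm accepts or rejects it irrevocably, subject to $\mathcal I$. Let $V^{on}$ be the largest expected number of acceptances that an algorithm can guarantee. Greedy on $\mathcal J$ ends with a basis of $S$ in every order, so $\ell^*\le V^{on}$.

**Theorem 12.** *For every independence system and all probabilities $p_i$,*

$$V^{on}\le(16\log_2\log_2n+1024)\,\ell^*.$$

*Proof.* Take $K=1$, so that $s\le2\ell^*$ by (5). If $s=0$, then $V^{on}\le p(E)\le2\ell^*$ by Lemma 10(a). Let $s\ge1$.

The game is finite and has perfect information, so some optimal algorithm is deterministic. Let $U$ denote the set of elements not yet presented at the start of a round. If the algorithm would reject some element of $U$ even if it lay in $S$, the adversary presents that element. Otherwise it presents a uniformly random element of $U$.

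Acceptances occur only in rounds of the second kind. Given the history and given that such a round ends in an acceptance, the accepted element is $i\in U$ with probability $p_i/p(U)$.

*Claim.* Let $x\ge512$. From any history with $p(U)\le sx^2$, the probability of $4s$ further acceptances in rounds with $p(U)\ge sx$ is at most $1/2$.

*Proof of claim.* From any history, the probability that the next acceptance is $i$ and occurs in a round with $p(U)\ge sx$ is at most $p_i/(sx)$. A given sequence $(i_1,\dots,i_{4s})$ of such acceptances therefore has probability at most $\prod_j p_{i_j}/(sx)^{4s}$.

Apply Lemma 10(b) to the current set $U$ with parameter $x^2$, and put $y=2+2\ln x\le x$. In a feasible sequence, some $j\le s$ positions hold a set $B\in\mathcal F$, and the other positions hold elements of $C(B)$, where $p(C(B))\le sy$. There are at most $2^{4s}$ choices of positions. Summing over the entries bounds the probability by

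$$2^{4s}\max_{j\le s}\frac{(sx^2)^j(sy)^{4s-j}}{(sx)^{4s}}\le\Big(\frac{16y^3}{x^2}\Big)^s\le\frac12.$$

This proves the claim.

Since $p(U)$ never increases, repeated use of the claim shows that the rounds with $sx\le p(U)<sx^2$ contain at most $4s\sum_{j\ge0}2^{-j}=8s$ acceptances in expectation. The numbers $x=512^{2^j}\le n$, $j\ge0$, cover all rounds with $p(U)\ge512s$, and there are at most $\log_2\log_2n$ of them. Once $p(U)<512s$, the expected number of further acceptances is below $512s$. Hence $V^{on}\le(8\log_2\log_2n+512)s$. ∎

The order $\log\log n$ cannot be improved.

**Example 13.** Fix $h\ge2$. We define structures of heights $1,\dots,h$, each with distinguished sequences called *paths*. The structure of height $1$ has $n_1=4h^2$ elements, and each element alone is a path.

Given the structure of height $j$ on $n_j$ elements, take the points of a projective plane of prime order between $n_j$ and $2n_j$. Assign to each point $i$ a line through $i$, using each line once. This is possible because the incidence graph is regular and bipartite. Place a copy of the structure of height $j$ on $n_j$ other points of that line, and call it the *child* of $i$. A path of height $j+1$ is a point followed by a path in its child.

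Let $\mathcal I$ consist of the subsets of paths in the structure of height $h$, and let $p_i=1/h$ for all $i$. Appendix A.2 shows that $\ell^*\le3$, $V^{on}\ge h/2$, and $h\ge(1-o(1))\log_2\log_2n$.

## 6 | EXTENSION TO PACKING INSTANCES

Suppose that the elements are divided into $d$ types and that feasibility depends only on how many elements of each type are chosen. The feasible count vectors form a *packing instance*, that is, a finite downward closed set $D\subset\mathbb Z^d_{\ge0}$. An *inner packing instance* is a packing instance $G\subseteq D$.

Let $f_j(x)$ be the sum of the $x$ largest values of type $j$. Greedy on the elements is then the greedy algorithm of de Vries et al. (2025) for the separable concave objective $\sum_jf_j$. We identify $D$ and $G$ with the independence systems they induce. The guarantee depends on the number of types and not on the number of elements.

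**Theorem 14.** *Let $D$ contain all unit vectors, and let a forecast for the individual elements and numbers $\kappa\ge1$ and $z\ge e$ be given. There is an inner packing instance $G$ such that, for every $\kappa$-consistent distribution and every fixed $\sigma$,*

$$\mathbb E\,V^*(D,v)\le\big(\ln(d+1)+(2\kappa+2)z\big)\Big(\frac1{\ln z}+\frac1z\Big)\,\mathbb E\,V^\sigma(G,v).$$

The proof is in Appendix A.1.

## 7 | APPLICATIONS

### 7.1 | Descending clock auctions

In the spectrum reallocation model of Milgrom and Segal (2020), stations that leave the auction stay on the air and must form a feasible set. Kim (2015) gives approximation guarantees for special interference graphs.

Consider a single price that descends for all stations. A station is bought at the current price as soon as adding it to the stations that have left would violate $\mathcal J$. Simultaneous exits are processed in a fixed order. This is a deferred-acceptance clock auction, and under truthful bidding the stations that leave form the greedy solution on $\mathcal J$.

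By Theorem 2, for independent values and arbitrary interference constraints, changing only the feasibility check secures a $(1-o(1))\ln\ln n/\ln n$ fraction of the optimal expected on-air value. For bounded values the fraction is constant when the optimum is linear in $n$ (Remark 6). With $d$ types of stations it depends only on $d$ (Theorem 14). These guarantees concern retained value and do not bound the procurement cost.

### 7.2 | A single posted price

Given a price $t$ and an inner independence system $\mathcal J$, serve each arriving buyer with $v_i>t$ whenever the served set stays in $\mathcal J$.

**Corollary 15.** *For independent values, some price $t$ and some $\mathcal J$ yield expected welfare at least $\mathbb E\,V^*(\mathcal I,v)/O(\log^2n/\log\log n)$, even if the arrival order is chosen with knowledge of all values.*

The proof is in Appendix A.1. Zhang (2026, Theorem 3.1) gives instances with a fixed arrival order on which every online algorithm loses a factor $\Omega(\log^2n/\log\log n)$. Thus one price and one fixed subfamily are optimal in the worst case up to a constant factor, and they achieve this against a stronger adversary.

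## 8 | CONCLUSION

With independent values and fixed tie-breaking, the worst-case loss of greedy on the best inner independence system is $(1+o(1))\ln n/\ln\ln n$, whereas inner matroids lose $n^{1/2-o(1)}$. For independent 0/1 values the same bound holds under adversarial ties. In that setting an online algorithm facing an adaptive order gains at most a factor $O(\log\log n)$ over a fixed subfamily, and sometimes gains that much.

Two questions remain. For general values with atoms and adversarial ties, our bounds leave a gap between $\log n/\log\log n$ and $\log n$. Also, Algorithm 1 enumerates $\mathcal I$, and its output need not have a short description. It would be useful to know which constraints admit an efficient construction.

## APPENDIX A

### A.1 | Omitted arguments

*Proof of Theorem 7.* Let $T$ be the best expected value of an inner matroid. Considering the matroids $2^X$, $X\in\mathcal I$, and $U_n^1$ gives $\mathbb E\,v(X)\le T$ and $\mathbb E\max_iv_i\le T$.

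Let $X^*$ be an optimal set, $q_i=\Pr[i\in X^*]$, and $F=\{i:q_i>n^{-1/2}\}$. The vector $q$ is a convex combination of indicator vectors of feasible sets, so

$$\mathbb E\,v(X^*\cap F)\le\sum_{i\in F}\mathbb Ev_i\le\sqrt n\sum_iq_i\,\mathbb Ev_i\le\sqrt n\,T.$$

By (2),

$$\mathbb E|(X^*\setminus F)\cap S_t|\le\min\{\sqrt n,p_t(E)\}\le2\sqrt n\,\Pr[S_t\ne\emptyset].$$

Integrating gives $\mathbb E\,v(X^*\setminus F)\le2\sqrt n\,T$. ∎

*Proof of Theorem 11.* Let $T=\max_{\mathcal J}\mathbb E\,V^{greedy}(\mathcal J,v)$, so that $\mathbb E\max_iv_i\le T$. Take $\kappa=1$ and $z=e$ in Lemma 5, and let $\mathcal J$ be the output of Algorithm 1.

Let $W_t$ be the maximum of $0$ and the numbers $p_t(N_{\mathcal J}(B))-|B|\ln n$, taken over all $B\in\mathcal J$ with $N_{\mathcal J}(B)\cap S_t=\emptyset$. A fixed $B$ whose number is at least $u>0$ satisfies this condition with probability at most $n^{-|B|}e^{-u}$. As in Lemma 5, $\mathbb EW_t\le2$. Also $W_t\le p_t(E)$, so (2) gives $\mathbb EW_t\le4\Pr[S_t\ne\emptyset]$.

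Let $Y$ be a worst greedy solution. Since $Y\cap S_t$ is a basis of $S_t$,

$$p_t(N_{\mathcal J}(Y\cap S_t))\le|Y\cap S_t|\ln n+W_t.$$

Therefore $\Phi^*\le\mathbb E\,\phi_{\mathcal J}(Y)\le(1+\beta\ln n+4\beta)T$. With $a=\ln n+2e$ and $\beta=e/a$, Lemma 5 yields

$$\mathbb E\,V^*\le(1+1/e)\big((1+e)\ln n+6e\big)T\le(6\ln n+23)\,T.\qquad∎$$

*Proof of Theorem 14.* For $b\in G$, let $N_G(b)$ be the set of all elements whose type $j$ satisfies $b+e^j\in G$, where $e^j$ is the $j$-th unit vector. Define

$$\phi_G(x)=\int_0^\infty\min_{b\in\mathbb Z^d_{\ge0},\ b\le x}\big(\|b\|_1+\beta\,p_t(N_G(b))\big)\,dt.$$

Run Algorithm 1 on count vectors, removing one maximal vector at a time. Lemma 4 holds with the same proof.

In Lemma 3, let $b_t$ be the count vector of $Y_t$. Each element of $N_G(b_t)$ either lies in $Y_t$ or extends it. Hence $\mathbb E\,p_t(N_G(b_t))\le2\,\mathbb E|Y_t|$, and the lemma holds with $1+2\beta$ in place of $1+\beta$.

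In Lemma 5, replace $|B|$ by $\|b\|_1$ and $\ln n$ by $\ln(d+1)$. For fixed $b$ the sets $N_G(b)$ still form a chain during the pruning. The union bound uses

$$\sum_{b\in\mathbb Z^d_{\ge0}}(d+1)^{-\|b\|_1}=(1+1/d)^d\le e.$$

The instance $\{0,e^1,\dots,e^d\}$ takes the place of $U_n^1$. Finally, let $X$ have count vector $x\in G$, and let $b\le x$. A type $j$ with $b+e^j\notin G$ has $b_j=x_j$, so $|X\setminus N_G(b)|\le\|b\|_1$. This is what the last step of Lemma 5 requires.

Thus Lemma 5 holds with $a=\ln(d+1)+2z$, and $(1+2\beta)a=\ln(d+1)+(2\kappa+2)z$. ∎

*Proof of Corollary 15.* Let $T$ be the supremum, over all pairs $(t,\mathcal J)$, of the expected welfare under the worst order.

First take $U_n^1$ and the price $t=\frac12\mathbb E\max_iv_i$, as in Kleinberg and Weinberg (2012). A sale occurs whenever $S_t\ne\emptyset$, and a buyer above the price is served whenever nobody else is above it. The expected welfare is therefore at least

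$$t\Pr[S_t\ne\emptyset]+\Pr[S_t=\emptyset]\sum_i\mathbb E(v_i-t)^+\ge t.$$

So $\mathbb E\max_iv_i\le2T$, and we may assume $T>0$.

Let $L$ be the factor in Theorem 9. The pair $(t,\mathcal J)$ earns at least $t\,l_{\mathcal J}(S_t)$, so $\mathbb E\,r_{\mathcal I}(S_t)\le LT/t$ for all $t>0$. For $t\ge4T$, Markov's inequality gives $\Pr[S_t\ne\emptyset]\le1/2$, and hence $p_t(E)\le-\ln\Pr[S_t=\emptyset]\le2\Pr[S_t\ne\emptyset]$. Splitting the integral at $T/n$ and $4T$ gives

$$\mathbb E\,V^*\le\int_0^\infty\mathbb E\,r_{\mathcal I}(S_t)\,dt\le T+LT\ln(4n)+4T.\qquad∎$$

### A.2 | Omitted calculations

**Calculations in Example 1.** We have $p^k\ge(\ln n)^2/n$, and for large $n$ there are at least $n/\ln n$ full blocks. With probability at least $1-1/n$, some full block consists entirely of ones. The expected optimum is therefore $(1-o(1))k$.

Fix $\mathcal J$ and $\sigma$. The event that $i$ is the first accepted element of value $1$ depends only on the values up to $i$ in the order $\sigma$. All further gains come from later elements of the same block. Greedy thus earns at most $1+kp=1+o(1)$ in expectation.

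**Calculations in Example 8.** Put $q=\sqrt{\ln m/m}$ and $b=\lceil3\sqrt{m\ln m}\rceil$, and include each possible edge independently with probability $q$. The probability that some two disjoint $b$-sets are not joined is at most $m^{2b}e^{-qb^2}\le m^{-b}$. With probability at least $1/2$ there are at most $qm^2$ edges. Hence $H$ exists.

Let $S$ be the set of vertices of value $1$. On the stable sets of $H$, greedy rejects at most one vertex of $S$ per edge inside $S$. It therefore earns at least $mp-p^2qm^2=mp/2$ in expectation.

Now let $\mathcal M$ be an inner matroid. Adjacent nonloops of $H$ are parallel in $\mathcal M$, so no edge joins two different parallel classes. If some class has at least $b$ vertices of $H$, then fewer than $b$ nonloops of $H$ lie outside it. If all classes are smaller, then $H$ has fewer than $3b$ nonloops. Otherwise some union of classes would have size in $[b,2b)$ and no edge to the remaining nonloops, of which there are more than $b$.

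In both cases $\mathbb E\,r_{\mathcal M}(S)\le1+3bp\le6$ for large $m$. The additional vertex contributes at most $2$.

**Calculations in Example 13.** From $n_{j+1}\le7n_j^2$ we obtain $n\le(28h^2)^{2^{h-1}}$. Hence $h\ge(1-o(1))\log_2\log_2n$.

*Claim:* $V^{on}\ge h/2$.

*Proof of claim.* The algorithm keeps a current structure, initially the whole one. It accepts the first element of $S$ presented within the current structure and moves to that element's child, until it has $h$ elements. Call an element a *trial* if it lies in the current structure when presented. Each trial succeeds with probability $1/h$, independently of the past.

The current structures are nested. If the algorithm ends with fewer than $h$ elements, every element of its last structure was therefore a trial. In that case there were at least $4h^2$ trials, and the first $4h^2$ contained fewer than $h$ successes. By Chebyshev's inequality this has probability at most $4h/(3h)^2\le1/2$. ∎

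*Claim:* $\ell^*\le3$.

*Proof of claim.* Any two entries of a path lie on the line assigned to its first entry, so they determine that entry. By induction, a feasible pair $\pi$ determines every path containing it up to and including the earlier of its two elements. Let $P(\pi)$ be the set of entries before that element.

Fix $\mathcal J$ and list its pairs by nonincreasing $|P(\pi)|$. If $S$ contains none of them, then $l_{\mathcal J}(S)\le1$. Otherwise let $\pi$ be the first listed pair in $S$, and extend it to a basis $X$ of $S$. The set $X$ lies in a path. If $X$ had two entries after the earlier element of $\pi$, they would form a pair listed before $\pi$. Hence $X\subseteq\pi\cup P(\pi)$.

Given $\pi\subseteq S$, the event that no earlier pair lies in $S$ is decreasing in each remaining coordinate. Conditioning on it cannot raise the probability that a given element of $P(\pi)$ lies in $S$. Thus $\mathbb E\,l_{\mathcal J}(S)\le2+h\cdot\frac1h=3$. ∎
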